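# Exact Linear Regression Models Reveal Their Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several protocols for Privacy-Preserving Machine Learning (PPML) train a linear model on the data of multiple owners and output its weights as exact fractions. Their security proofs show that nothing leaks beyond the model. Akavia et al., who gave such a protocol for sparse regression, left open how much the model itself leaks.

We answer this question for data with a small amount of independent noise in each entry. For well-conditioned data with polynomially many records, one $s$-sparse model determines the entire linear system that was solved on the selected features, up to a common factor. An attacker with no side information recovers this system in time exponential only in $s$. The attack takes polynomial time for every $s$ if the exact training loss is also released, or if the model is retrained with one unknown record added.

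When features greatly outnumber records, the leakage is complete. From one exact minimum-norm model we reconstruct *every training record and label* in polynomial time, for genotype data or any other fixed alphabet of at least three consecutive values.

## KEYWORDS

Privacy preserving machine learning, model inversion, data reconstruction, sparse linear regression, rational reconstruction

## 1 INTRODUCTION

Secure computation lets hospitals and other data owners train a joint model while revealing only the result. The value of this guarantee depends on the result hiding something. For linear regression it appears to hide a great deal. The model solves a system $Aw=b$, where $A=X^\top X+\lambda I$ and $b=X^\top y$, so it gives $d$ equations in about $d^2/2$ unknowns. A line of protocols [1, 2, 7, 15] therefore works hard to solve this system without exposing it.

These protocols compute modulo a large integer and return the *exact rational* solution. The most recent of them is SIR, by Akavia, Galili, Shaul, Weiss and Yakhini [1]. It runs Recursive Feature Elimination (RFE) and outputs an $s$-sparse model. Its authors take care to hide even $\det(A)$. They observe that the output can betray which feature best correlates with the response, and they leave the exact extent of such inversion attacks as an open problem.

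Counting equations is misleading here. An exact weight has roughly $s$ times as many bits as an entry of $A$, so $s$ weights have room for the whole $s\times s$ system. We show that the system is indeed there, and we show how to extract it.

### 1.1 Our Contribution

Our results hold for any dataset whose entries carry independent noise, even noise that is supported on three consecutive values. The attacker knows no record and has no sample from the data distribution.

**One model reveals the whole system (Theorem 5.1).** Suppose that the data is well conditioned and has polynomially many records, or enough noisy digits. Let $S$ be the set of selected features. From the output of SIR alone we recover $A_S$ and $b_S$, up to a common factor that is 1 with high probability as $s$ grows. The time is $2^{O(s)}$ for constant conditioning and failure probability, up to a factor polynomial in the bit length.

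The output is a function of $(S,A_S,b_S)$, so this characterizes its leakage. For plain ridge regression, it says that the exact model reveals as much as decrypting the aggregated inputs.

**Polynomial time in every dimension (Theorem 5.2).** The exponential factor disappears in each of three cases:

- The exact training loss is released.
- One data owner pads its input with polynomially many legal records.
- A second model is released after one *unknown* record is added or deleted. Here we also recover that record on $S$, up to sign.

**One model reveals the whole training set (Theorem 5.3).** Suppose that $d\ge \mathrm{poly}(n)$. From the exact minimum-norm interpolator we compute the span of the $n$ records in polynomial time. Over a fixed alphabet we recover all records and labels. For genotypes in $\{0,1,2\}$, $d=\tilde O(n^5)$ features suffice. Such a model is what a secure pseudoinverse protocol over the rationals [8] produces. The same result holds for ridge regression when the exact loss is released.

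**Limitations.** The attacks use only outputs, so they do not contradict the security theorem of [1]. They need exact fractions. The polynomials in our hypotheses are large and do not cover the experimental parameters of [1]. We report no experiments, and our noise model excludes a constant intercept column.

### 1.2 Comparison to Prior Work

Earlier attacks on linear models rely on side information. Fredrikson et al. [14] infer one attribute of a person from the others. Kasiviswanathan, Rudelson and Smith [17] recover one secret column when the other columns are known. Balle, Cherubin and Hayes [4] recover one record when all other records are known.

Closest to Theorem 5.2, Bertran et al. [6] approximate a deleted record from two models, using a public sample to estimate $A$. Quan and Montana [21] solve for $A$ from a sequence of known updates, which requires the observed model changes to span $d$ dimensions. We obtain $A$ exactly from one unknown update.

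Reconstruction of a full training set has been analyzed for nonlinear models [16, 24]. The theorems of Iurada et al. [16] assume that the span of the training features is known, and they support the step from weights to span by experiments. We prove that step for exact linear models. Integrality is essential: over the reals, $(X,y)$ and $(VX,Vy)$ have the same interpolator for every invertible $V$.

To our knowledge, no previous attack provably recovers either the Gram matrix or the training set from a single linear model.

### 1.3 Paper Organization

Section 2 explains the ideas. Sections 3 and 4 fix the notation and the model. The theorems are stated in Section 5, and the attacks are specified in Section 6. Sections 7 and 8 analyze correctness and complexity, and Section 9 concludes.

## 2 OVERVIEW OF OUR TECHNIQUES

### 2.1 One Scalar Inverts the Model

Write $w=p/q$, where $q=\det A$ and $p=\mathrm{adj}(A)b$. All $2\times2$ minors of $\mathrm{adj}(A)$ are divisible by $q$. Since $A$ is symmetric, it follows that
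$$(b\cdot p)\,\mathrm{adj}(A)\equiv pp^\top \pmod q .$$
If $b\cdot p$ is invertible modulo $q$, then $w$ and the single number $\beta=b\cdot w$ determine $A^{-1}$ modulo 1. The entries of $A^{-1}$ are small, so this determines $A$.

For example, select two features from the first dataset in [1, Section 7]. The model is $(300,1087)/537$, and its loss $y^\top y-\beta$ is $206/537$. The inverse of $-206$ modulo $537$ is $232$, and
$$232\,pp^\top\equiv\begin{pmatrix}366&-45\\-45&7\end{pmatrix}\pmod{537}.$$
This is the adjugate of the private matrix.

Each of our attacks obtains a suitable scalar in a different way. For the minimum-norm model, the scalar is $|w|^2$, which the attacker already has.

### 2.2 Challenges in the Analysis

There are three obstacles.

1. The number $b\cdot p$ need not be invertible. We measure the failure by an integer that we call the *defect*, and show that it is small. This requires controlling all primes at once.
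2. Other small integer systems might have the same solution. We show that symmetry excludes them.
3. RFE chooses $S$ adaptively, and a union bound over $S$ is too costly. We show that the selection is stable under small perturbations.

### 2.3 Comparison to Prior Techniques

The congruence above goes back to Jacobi. Storjohann [22] uses an outer product formula of this kind to invert a *known* matrix. We apply it when both the matrix and the right-hand side are secret.

Our treatment of large primes follows the watch-list idea used in [13, 20]. The dimension count in Lemma 7.5 is in the spirit of Taussky and Zassenhaus [23]. Lemma 7.4 uses the idea behind Bernstein's inequality for band-limited functions, and Lemma 7.6 is an isolation argument (cf. [5]). To pass from a span to records, we extend the multivariate step of Coron and Gini's hidden subset sum algorithm [10] beyond binary vectors. We do so using linearization [3] and the eigenvalue method [19].

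## 3 PRELIMINARIES

**Notation.** We write $|v|$ for the Euclidean norm, $\|x\|$ for the distance from a real $x$ to $\mathbb Z$, and $\chi(x)=\exp(2\pi i x)$. Bounds on entries are in absolute value. TV denotes total variation distance.

The least common denominator of a rational vector is $\mathrm{den}(v)$. An integer vector is *primitive* if its entries have gcd 1. A vector in $\mathbb Z_t^k$ is *unimodular* if its entries generate $\mathbb Z_t$. We put $E_{ij}=e_ie_j^\top+e_je_i^\top$, so that $E_{ii}=2e_ie_i^\top$.

**Definition 3.1 (Defect).** For a symmetric $M\in\mathbb Z^{k\times k}$ and $c\in\mathbb Z^k$, $\mathrm{def}(M,c)$ is the least integer $m\geq1$ such that $m\mathbb Z^k\subseteq M\mathbb Z^k+\mathbb Zc$. It is $\infty$ if there is no such integer.

**Definition 3.2.** A random symmetric $M\in\mathbb Z^{k\times k}$ is *$\tau$-smooth* if $\mathrm{TV}(M,M+E_{ij})\le\tau$ for all $i,j$. It is *$T$-spread* if $\Pr[Mv\equiv0 \bmod t]\le 6t^{-k}$ for all $2\le t\le T$ and all unimodular $v\in\mathbb Z_t^k$.

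**Lattice algorithms.** In a rational lattice of rank $k$, a shortest nonzero vector can be found in time $2^{O(k)}$ [18]. The $J$ lattice points in a given ball can be listed in time $2^{O(k)}(J+1)$ [11]. Both bounds omit a factor polynomial in the input length.

**Matrix Chernoff bound [25].** Let $M$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\rho$, and let $\nu=\lambda_{\min}(\mathbb EM)$. Then $\Pr[\lambda_{\min}(M)\le\nu/2]\le k\exp(-\nu/(8\rho))$.

## 4 PROBLEM STATEMENT

As in [1], the inputs are scaled to integers. Thus $X\in\mathbb Z^{n\times d}$ and $y\in\mathbb Z^n$ have entries at most $Q$, and $\lambda\ge0$ is an integer. We assume $n\geq 2$. The entries of $A$ and $b$ are at most $B=nQ^2+\lambda$. For $F\subseteq[d]$, let $A_F,b_F$ be the restrictions to $F$, and let $w_F=A_F^{-1}b_F$.

**The functionality.** *Iterated Ridge* (IR) starts from $F=[d]$. Each iteration removes a publicly fixed number of features, namely those with the smallest absolute weights in $w_F$. Ties are broken by index. When a set $S$ of $s\geq1$ features remains, IR outputs $S$ and $w=w_S$. SIR securely computes IR, and $s=d$ is plain ridge regression. The *loss* is $|y-X_Sw|^2+\lambda|w|^2$.

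**Definition 4.1 (Noisy data).** Let $\sigma\geq1$ be an integer. A random integer matrix is *$(\varepsilon,\sigma)$-noisy* if its entries are independent and at most $Q$, and each entry takes each of some $3\sigma$ consecutive values with probability at least $\varepsilon/\sigma$.

The distributions of the entries may all differ, and they are unknown to the attacker. In particular, one may start from an arbitrary dataset, with any correlations, and add independent measurement noise.

**Definition 4.2.** $A$ is *$\kappa$-conditioned* if its eigenvalues lie in $[B/\kappa,\kappa B]$.

**Threat model.** The attacker sees the output and the public parameters, which include a bound $\kappa$.

## 5 THE ATTACKS

Throughout, $0<\eta<1/2$, and $C$ is a sufficiently large absolute constant. Let $g$ be the gcd of all entries of $A_S$ and $b_S$.

**Theorem 5.1 (One model).** *Let $[X\,|\,y]$ be $(\varepsilon,\sigma)$-noisy, let $\kappa\geq1$, and suppose that*
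$$n\ge C\varepsilon^{-2}d\log(nQ),\qquad \Gamma:=\varepsilon\sigma^2\sqrt n\ \ge\ \left(\frac{d\kappa\log B}{\eta}\right)^{C}. \tag{1}$$
*Put $\delta=\eta+\Pr[A\text{ is not }\kappa\text{-conditioned}]$. Given only the output of IR, a deterministic algorithm computes $(A_S,b_S)/g$ with probability at least $1-\delta$. With probability at least $1-\delta-O(2^{-s^2/2})$, it also holds that $g=1$.*

*The running time is $\min\{(\kappa/\eta)^{O(s)},2^{O(s^2)}\}\cdot\mathrm{poly}(\log B)$.*

**Theorem 5.2 (Polynomial time).** *Under (1), the same recovery is possible in time $\mathrm{poly}(s,\log B,1/\eta)$ in each of the following settings.*

*(a) The attacker is also given the exact loss.*

*(b) $\lambda>2(dnQ^2)^2$.*

*(c) The attacker is also given the output of IR after a fixed, unknown record $(x,y_0)$ with entries at most $Q$ is added. Here the guarantee applies to the outcomes in which both runs select the same $S$ and $x_S$ is primitive. If $g=1$, the attacker also obtains $\pm(x_S,y_0)$.*

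A corrupt data owner can enforce (b) against $n$ honest records. It contributes $\mathrm{poly}(n,d,Q)$ copies of each record $(Qe_j,0)$, which has the same effect as increasing $\lambda$. This amplifies the balanced inputs used in [1, Section 7].

For $d>n$, the ridge model is $w=X^\top(XX^\top+\lambda I)^{-1}y$. Setting $\lambda=0$ gives the minimum-norm interpolator.

**Theorem 5.3 (Full reconstruction).** *Fix a primitive label vector $y$, such as any nonzero 0/1 vector. Let $X$ be $(\varepsilon,\sigma)$-noisy, with distributions that may depend on $y$, and suppose that*
$$d\ge C\varepsilon^{-2}\eta^{-4}(n^5+nQ^2)\log^3(dQ+\lambda). \tag{2}$$
*The attacker is given $w$, and if $\lambda>0$, also the exact loss.*

*(a) With probability at least $1-\eta$, a deterministic polynomial-time algorithm computes the row space of $X$.*

*(b) Fix $r\ge3$. Suppose in addition that the entries of $X$ lie in $\{0,\dots,r-1\}$ and take each value with probability at least $\varepsilon$, and that $d\ge (n+1)^r/(\eta\varepsilon^r)$. With probability at least $1-2\eta$, a deterministic polynomial-time algorithm outputs exactly the $n$ labeled training records.*

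Correctness is proved in Section 7, and the running times in Section 8.

## 6 THE ATTACKS: FULL DESCRIPTION

All procedures use the parameter $\mu=\lceil C_0/\eta\rceil$. Here $C_0$ is a large absolute constant, and $C$ is large relative to $C_0$.

> **Input:** a rational vector $w$ and a rational $\beta$, of which only $\beta\bmod 1$ is used.
>
> 1. Let $D=\mathrm{den}(\beta)$ and $m=\mathrm{den}(Dw)$.
> 2. Let $v=(D\beta)^{-1}\cdot mDw \bmod D$. Then $\beta v\equiv mw\pmod 1$.
> 3. From each entry of $\beta vv^\top$, subtract the nearest fraction with denominator at most $\mu$.
> 4. Output the resulting matrix divided by $m^2$.
>
> **Figure 1: Invert$(w,\beta)$.**

To *test* a matrix $H$ against the model $w$, check that $\tilde A=H^{-1}$ exists and is a symmetric positive definite integer matrix with entries at most $B$, and that $\tilde Aw$ is integral. If so, halt and output $(\tilde A,\tilde Aw)$ divided by the gcd of its entries.

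> **Input:** $w\in\mathbb Q^s$.
>
> 1. List the points $z$ of the lattice $\Lambda=\mathbb Z^s+\mathbb Zw$ with $|z|\le\mu\kappa/B$.
> 2. For each such $z$ and each $m\in[\mu]$, test Invert$(z/m,z_1/m)$.
>
> **Figure 2: Inverting one model.**

> **Input:** the models $w,w'\in\mathbb Q^s$, trained without and with the extra record.
>
> 1. Let $u$ be a primitive integer vector parallel to $w'-w$.
> 2. For all $a_1,\dots,a_4\in[\mu]$, put $h=\mathrm{den}(w)a_1/a_2$ and $h'=\mathrm{den}(w')a_3/a_4$. Test Invert$(u/h,(h'-h)/h)$.
>
> **Figure 3: Inverting two neighboring models.**

> **Input:** $w\in\mathbb Q^d$, and the loss if $\lambda>0$.
>
> 1. Put $\beta=|w|^2$ if $\lambda=0$, and $\beta=\text{loss}/\lambda$ otherwise.
> 2. Let $Y$ be a matrix whose rows are a basis for the row space of Invert$(w,\beta)$. Denote its columns by $Y_1,\dots,Y_d\in\mathbb Q^n$.
> 3. Let $P(z)=z(z-1)\cdots(z-r+1)$. Compute the linear span $\mathcal I$ of the polynomials $P(u\cdot Y_j)$, in the variables $u=(u_1,\dots,u_n)$.
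> 4. For each $j$, compute the operator on affine polynomials that multiplies by $u\cdot Y_j$ and reduces modulo $\mathcal I$.
> 5. Find the joint eigenspaces of these operators. Output their nonzero lists of eigenvalues as the rows of $X$.
> 6. Solve $w=X^\top\alpha$, and output the labels $(XX^\top+\lambda I)\alpha$.
>
> **Figure 4: Reconstructing the training set.**

## 7 CORRECTNESS ANALYSIS

We first derive the theorems from Lemmas 7.1–7.7, which follow.

**Proof of Theorem 5.1.** Assume that $A$ is $\kappa$-conditioned and that the conclusions of Lemma 7.2 hold. Since $B\ge\Gamma$, the entries of $A_S^{-1}$ are at most $\kappa/B<1/(2\mu^4)$.

Let $m_0=\mathrm{def}(A_S,b_S)\le\mu$. Then $z=m_0A_S^{-1}e_1$ lies in $\Lambda$, and it is listed in Figure 2. By Lemma 7.1 with $c=e_1$ and $W=I$, the call Invert$(z/m_0,z_1/m_0)$ returns $A_S^{-1}$. Hence some candidate passes the test. By Lemma 7.2(ii), every passing candidate yields $(A_S,b_S)/g$.

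For the alternative running time, find a shortest nonzero element, in Frobenius norm, of the lattice of symmetric integer matrices $\tilde A$ with $\tilde Aw$ integral. This lattice contains $A_S$, so the element has entries at most $dB$. By Lemma 7.2(ii), it is a multiple of $A_S$. □

**Proof of Theorem 5.2.** We make the same assumptions, and drop the subscript $S$.

(a) The loss equals $y^\top y-b\cdot w$, so it gives $\beta=b\cdot w$ modulo 1. Apply Lemma 7.1 with $c=b$ and $W=I$.

(b) We have
$$|b-\lambda w|=|(A-\lambda I)w|\le dnQ^2\cdot\sqrt d\,nQ^2/\lambda<1/2.$$
Rounding $\lambda w$ therefore gives $b$, and hence $\beta$.

(c) Put $A'=A+xx^\top$ and $b'=b+y_0x$. Then
$$A(w'-w)=(y_0-x\cdot w')x,\qquad A'(w'-w)=(y_0-x\cdot w)x\neq0. \tag{3}$$
Since $x$ is primitive, $Au=h\bar x$ for an integer $h>0$ and some $\bar x\in\{x,-x\}$. Also $A'u=h'\bar x$, where $h'=h+\bar x\cdot u>0$. Thus
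$$A^{-1}\bar x=u/h,\qquad \bar x^\top A^{-1}\bar x=(h'-h)/h.$$

The orders of $x$ and $b$ in the group $\mathbb Z^s/A\mathbb Z^s$ are $h$ and $\mathrm{den}(w)$, respectively. For any $c$, the exponent of this group is the order of $c$ times a divisor of $\mathrm{def}(A,c)$. Therefore $h/\mathrm{den}(w)$ is a ratio of integers in $[\mu]$. The same holds for $h'/\mathrm{den}(w')$, because $\mathrm{def}(A',x)=\mathrm{def}(A,x)$.

So Figure 3 tries the correct pair $(h,h')$, for which Lemma 7.1 returns $A^{-1}$. Lemma 7.2(ii) excludes false answers. Once $A$ is known, the first equation in (3) gives $\pm(x,y_0)$. □

**Proof of Theorem 5.3.** Let $M=XX^\top+\lambda I$ and $\alpha=M^{-1}y$. If $\lambda=0$, then $|w|^2=y\cdot\alpha$. Otherwise $y-Xw=\lambda\alpha$, and the loss is $\lambda\,y\cdot\alpha$. In both cases Figure 4 obtains $\beta=y\cdot\alpha$.

Put $L=\log(dQ+\lambda)$ and $T=\lceil \mu^2n^2L\rceil$. By (2), $T\le d$. Apply Lemma 7.4 to $Z=X^\top$. It shows that $M$ is $T$-spread and $O(\varepsilon^{-1}\sqrt{nL/d})$-smooth. By Lemma 7.3 and (2), $\mathrm{def}(M,y)\le\mu$ except with probability $\eta/2$.

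Each entry of $X$ has variance at least $2\varepsilon$, so $\mathbb E[XX^\top]\succeq2\varepsilon dI$. Each column has squared norm at most $nQ^2$. By the matrix Chernoff bound, $\lambda_{\min}(M)\ge\varepsilon d$ except with probability $n\exp(-\varepsilon d/(4nQ^2))\le\eta/2$.

On these events, the entries of $H=X^\top M^{-1}X$ are at most $nQ^2/(\varepsilon d)<1/(2\mu^4)$. The Chernoff event also gives $X$ rank $n$. By Lemma 7.1 with $W=X^\top$ and $c=y$, Invert returns $H$, whose row space is that of $X$. This proves (a). Part (b) now follows from Lemma 7.7. □

The first lemma is deterministic. It extends the congruence of Section 2.1 to any small defect.

**Lemma 7.1 (Correctness of Invert).** *Let $M$ be a nonsingular symmetric integer matrix, $c$ an integer vector, and $W$ an integer matrix. Put*
$$w=WM^{-1}c,\qquad \beta=c^\top M^{-1}c,\qquad H=WM^{-1}W^\top.$$
*If $\mathrm{def}(M,c)\le\mu$ and all $|H_{ij}|<1/(2\mu^4)$, then Invert$(w,\beta)=H$.*

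*Proof.* Let $m_0=\mathrm{def}(M,c)$, and let $W_j$ be row $j$ of $W$, viewed as a vector. Write $m_0W_j=Mz_j+a_jc$ with $z_j$ and $a_j$ integral. Multiply by $M^{-1}$, and take inner products with $c$ and with $W_i$. This gives
$$m_0w_j\equiv a_j\beta,\qquad m_0H_{ij}\equiv a_jw_i\pmod1 .$$
The first congruence shows that $m_0Dw$ is integral, so $m$ divides $m_0$. Using $\beta v\equiv mw$, we obtain
$$m_0m^2H_{ij}\equiv ma_j(mw_i)\equiv mv_i(a_j\beta)\equiv m_0v_i(mw_j)\equiv m_0\beta v_iv_j \pmod 1.$$
Hence $\beta v_iv_j-m^2H_{ij}$ is a fraction with denominator at most $\mu$. Distinct such fractions are at least $\mu^{-2}$ apart, while $|m^2H_{ij}|<\mu^{-2}/2$. So Step 3 subtracts exactly this fraction. □

The next lemma collects the properties of the adaptively selected system. Its proof adds two layers of noise. A coarse layer moves the input away from ties in RFE. A fine layer then supplies randomness that is independent of the selection.

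**Lemma 7.2 (The selected system).** *Assume (1), and fix a record $(x,y_0)$. Except with probability $\eta$, either $A$ is not $\kappa$-conditioned, or all of the following hold.*

*(i) $\mathrm{def}(A_S,b_S)\le\mu$ and $\mathrm{def}(A_S,e_1)\le\mu$. No entry of $w$ is zero, so $S$ is the support of the released model.*

*(ii) Every symmetric integer $\tilde A$ with entries at most $dB$ and $\tilde Aw$ integral is a multiple of $A_S$.*

*(iii) If $x_S$ is primitive, then $x_S\cdot w\ne y_0$, and both $\mathrm{def}(A_S,x_S)$ and $\mathrm{def}(A_S+x_Sx_S^\top,\,b_S+y_0x_S)$ are at most $\mu$.*

*Requiring also that $g=1$ adds $O(2^{-s^2/2})$ to the failure probability.*

*Proof.* In this proof, "poly" denotes a fixed power of $d\kappa\log B/\eta$. Let
$$G=\begin{pmatrix}A&b\\b^\top&y^\top y\end{pmatrix}.$$
Call a symmetric integer matrix of this shape *regular* if its blocks $A,b$ have entries at most $B$ and $A$ is $\kappa$-conditioned. Call it *bad* if it is regular and violates (i)–(iii). Put $R=\lceil\Gamma^{1/2}\rceil$ and $R_1=\lceil\Gamma^{3/4}\rceil$. We use three hybrids.

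$\mathcal H_0$: the matrix $G$.

$\mathcal H_1$: replace $b$ by $b+\lfloor\xi\rfloor$, where $\xi$ is uniform in the real cube $[0,R_1)^d$.

$\mathcal H_2$: also add $E=\sum_{i\le j}x_{ij}E_{ij}$, where the $x_{ij}$ are independent and uniform in $\{0,\dots,R-1\}$. Call the result $G^*$, with blocks $A^*,b^*$.

By Lemma 7.4, $G$ is $(\mathrm{poly}/\Gamma)$-smooth. We added at most $dR_1+(d+1)^2R$ matrices $E_{ij}$, independently of $G$. The triangle inequality gives $\mathrm{TV}(G,G^*)\le\mathrm{poly}\cdot\Gamma^{-1/4}$. It remains to bound the probability that $G^*$ is bad.

**The fine noise does not affect the selection.** The operator norm of $A^*-A$ is at most $2dR\le B/(2\kappa)$. So we may fix $G$ with $\lambda_{\min}(A)\ge B/(2\kappa)$, since otherwise $G^*$ is not regular.

Let $\bar w_F$ be the models for the system $(A,b+\xi)$, and let $\bar S$ be the set that IR selects on it. Let $w^*_F$ be the models for $G^*$. Then
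$$A_F(\bar w_F-w_F^*)=(b+\xi-b^*)_F+(A^*-A)_Fw_F^*.$$
If $G^*$ is regular, then $|w_F^*|\le\sqrt d\,\kappa$. Hence, for every $F$,
$$|\bar w_F-w^*_F|\le\frac{2\kappa}{B}\left(\sqrt d\,R+2d^{3/2}R\kappa\right)\le\frac\gamma2,\qquad\text{where }\gamma=\frac{12d^2\kappa^2R}{B}.$$
By Lemma 7.6, the run on $(A,b+\xi)$ has margin $\gamma$ except with probability $24d^5\kappa^2R/R_1\le\mathrm{poly}\cdot\Gamma^{-1/4}$. When it has this margin, IR selects $\bar S$ on every regular $G^*$.

**The properties for a fixed set.** Now fix $\xi$ as well, which fixes $S=\bar S$. Let $G_S^*$ be the principal submatrix on $S\cup\{d+1\}$. It is a fixed matrix plus fresh uniform noise. Taking the quotient by the last coordinate shows that
$$\mathrm{def}(A_S^*,b_S^*)=\mathrm{def}(G_S^*,e_{s+1}).$$
The same identity holds after adding the record $(x,y_0)$. Thus each defect in the lemma has the form $\mathrm{def}(M,c)$, where $c$ is fixed and primitive, $M$ is as in Lemma 7.4(ii), and all entries are at most $4B$. By Lemma 7.3, each defect exceeds $\mu$ with probability $O(1/\mu)+\mathrm{poly}/R$.

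Given a nonsingular $A_S^*$, each of the equations $w_i^*=0$ and $x_S\cdot w^*=y_0$ is a nontrivial affine condition on $b_S^*$. Each has probability at most $1/R$.

For (ii), let $m_0=\mathrm{def}(A_S^*,b_S^*)\le\mu$, and put $U=m_0\tilde A(A_S^*)^{-1}$. Then
$$U\mathbb Z^s\subseteq\tilde A\mathbb Z^s+\mathbb Z\tilde Aw^*\subseteq\mathbb Z^s.$$
So $U$ is integral, its entries are at most $K=\lceil\mu d^2\kappa\rceil$, and $UA_S^*$ is symmetric. By Lemma 7.5, all such $U$ are scalar except with probability $\mathrm{poly}/R$.

The total failure probability is $O(1/\mu)+\mathrm{poly}\cdot\Gamma^{-1/4}\le\eta$.

Finally, $g$ divides $m_0$. If $g>1$, then some prime $p\le\mu$ divides all $s(s+1)/2$ entries above the diagonal of $G_S^*$. For $s\ge2$, this has probability at most $\sum_{p\le\mu}(1/p+1/R)^{s(s+1)/2}=O(2^{-s^2/2})$. For $s=1$ the claimed bound is trivial. □

We next show that smooth, spread matrices have small defect.

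**Lemma 7.3 (Small defect).** *Let $M\in\mathbb Z^{k\times k}$ be $\tau$-smooth and $T$-spread, where $T\ge2\mu$. Let $c$ be fixed and primitive. Suppose that the entries of $M$ and $c$ are always at most $B\geq2$. Then*
$$\Pr[\mathrm{def}(M,c)>\mu]=O\!\left(\frac1\mu+k^2\log(kB)\left(\frac\mu T+\tau\right)\right).$$

*Proof.* For $k=1$ the defect is 1, so let $k\geq2$. Call a prime *large* if it exceeds $T/\mu$. Large primes are odd. Put $\pi_0=\mu/T+\tau$. Every nonzero minor of $[M\,|\,c]$ has at most $J=k\log_2(kB)$ prime factors.

**A bound along lines.** Fix $i,j$, and partition the symmetric integer matrices into lines $\{M_0+xE_{ij}:x\in\mathbb Z\}$. Suppose that an event meets every line within at most $J'$ residue classes of $x$, each modulo a large prime. We claim that its probability is at most $J'\pi_0$.

Let $f$ be the probability mass function restricted to one line. The masses of any two classes modulo $p$ differ by at most $\frac12\sum_x|f(x)-f(x-1)|$. So each class has mass at most this quantity plus $\frac1p\sum_xf(x)$. Summing over all lines proves the claim. A single point counts as one class.

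**Large primes.** Let $M_j$ be the leading $j\times j$ submatrix, let $q_j=\det M_j$, and let $q_0=1$. Let $\mathcal G_j$ be the event that $q_1,\dots,q_j$ are nonzero and no large prime divides both $q_{j-1}$ and $q_j$. If $a$ consists of the first $j$ entries of column $j+1$, then
$$q_{j+1}=q_jM_{j+1,j+1}-a^\top\mathrm{adj}(M_j)a. \tag{4}$$
On $\mathcal G_j$, the minor $q_{j+1}$ vanishes at no more than one point of each line in direction $E_{j+1,j+1}$.

Still on $\mathcal G_j$, let a large prime $p$ divide $q_j$. Modulo $p$, the matrix $\mathrm{adj}(M_j)$ is symmetric of rank one. It therefore equals $uu^\top/q_{j-1}$, where $u=\mathrm{adj}(M_j)e_j$ and $u_j=q_{j-1}\not\equiv0$. By (4), $p$ divides $q_{j+1}$ only if $u\cdot a\equiv0$. This is one residue class in direction $E_{j,j+1}$, and $q_j$ is constant in that direction. Summing over $j$, we find that $\mathcal G_k$ fails with probability at most $k(J+1)\pi_0$.

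Now let $a$ consist of the first $k-1$ entries of the last column, and put
$$u=\mathrm{adj}(M)e_k=(-\mathrm{adj}(M_{k-1})a,\ q_{k-1}),\qquad \nu=u\cdot c.$$
Then $\nu$ is, up to sign, a minor of $[M\,|\,c]$ that does not depend on $M_{kk}$. When $q_{k-1}\ne0$, it is an affine function of $a$ that is not identically zero. Applying the line bound to each coordinate of $a$ gives $\Pr[\nu=0,\ q_{k-1}\neq0]\le k\pi_0$.

Suppose that $\mathcal G_k$ holds and that a large prime $p$ divides the defect. Modulo $p$, some nonzero vector in the kernel of $M$ is orthogonal to $c$. Hence $p\mid q_k$ and $p\nmid q_{k-1}$. The kernel is then spanned by $u$, so $p\mid\nu$. If $\nu\ne0$, there are at most $J$ candidates for $p$. By (4), each divides $q_k$ on one residue class in direction $E_{kk}$. This costs a further $J\pi_0$.

**Small primes.** Suppose that the defect is finite, exceeds $\mu$, and has no large prime factor. Then it has a divisor $t$ with $\mu<t\le T$, and $\mathbb Z^k/(M\mathbb Z^k+\mathbb Zc)$ maps onto $\mathbb Z_t$. So there are at least $\varphi(t)$ unimodular vectors $v$ with $Mv\equiv0$ and $v\cdot c\equiv0\pmod t$.

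Exactly $t^{k-1}$ vectors satisfy $v\cdot c\equiv0$. By Markov's inequality, the probability for a given $t$ is at most $6/(t\varphi(t))$. Finally, $\sum_{t>\mu}1/(t\varphi(t))=O(1/\mu)$, by the standard estimate $\sum_{t\le x}t/\varphi(t)=O(x)$. □

The next lemma shows that a little noise in the data makes the Gram matrix smooth.

**Lemma 7.4 (Smoothness).** *Let $M_0\in\mathbb Z^{k\times k}$ be fixed and symmetric.*

*(i) Let $Z\in\mathbb Z^{N\times k}$ be $(\varepsilon,\sigma)$-noisy, with $N\geq2$, and let $M=M_0+Z^\top Z$. If $N\ge C_1\varepsilon^{-2}k\log(NQ)$ for a suitable absolute constant $C_1$, then $M$ is $\tau$-smooth with*
$$\tau=O\!\left(\frac{\sqrt{k\log(NQ)}}{\varepsilon\sigma^2\sqrt N}\right).$$
*If $N\ge8\varepsilon^{-2}kT^2\ln T$, then $M$ is $T$-spread.*

*(ii) If the $x_{ij}$ are independent and uniform in $\{0,\dots,R-1\}$, then $M_0+\sum_{i\le j}x_{ij}E_{ij}$ is $(1/R)$-smooth and $(R/k^2)$-spread.*

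*Proof.* **Fourier decay.** Let $\ell$ be a real linear form on symmetric matrices. Fix $i,j$, and put $\theta=\ell(E_{ij})$. Write $\mathbb E_i$ for the expectation over column $i$ of $Z$ alone. We claim that
$$\mathbb E\left|\mathbb E_i\,\chi(\ell(M))\right|\le\exp\!\left(-\tfrac12\varepsilon^2N\min(\sigma^2\|\theta\|,\tfrac14)^2\right). \tag{5}$$

The left side factors over the rows of $Z$. For one row $z$, write $\mathbb E_i\chi(\ell(zz^\top))=\rho\chi(\gamma)$ with $\rho\ge0$. Here $\rho$ and $\gamma$ do not depend on $z_i$. Put $\Psi=\ell(zz^\top)-\gamma$. Then
$$\mathbb E[1-\rho]=\mathbb E[1-\cos2\pi\Psi]\ge8\,\mathbb E\|\Psi\|^2.$$

For $h,h'\in[\sigma]$, the second difference of $\Psi$ in the directions $he_i$ and $h'e_j$ equals $hh'\theta$. So $\|hh'\theta\|^2$ is at most 4 times the sum of $\|\Psi\|^2$ over the four points involved. Fix the coordinates other than $i$ and $j$. Average over base points whose coordinates $i$ and $j$ lie among the first $\sigma$ of their $3\sigma$ guaranteed values. All four points stay within the guaranteed ranges, including when $i=j$. This gives $\mathbb E\|\Psi\|^2\ge\varepsilon^2\|hh'\theta\|^2/16$.

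For any real $x$, some $h\in[\sigma]$ has $\|hx\|\ge\min(\sigma\|x\|,1/4)$. Indeed, take the first $h$ with $h\|x\|\ge1/4$, or $h=\sigma$ if there is none. Applying this twice proves (5).

**Smoothness in (i).** Put
$$\tau_0=\frac{C_2\sqrt{k\log(NQ)}}{\varepsilon\sigma^2\sqrt N}$$
for a large constant $C_2$. Our hypothesis ensures that $\sigma^2\tau_0\le1/4$. Also $\tau_0\ge1/(NQ^2)$, because $\sigma\le Q$.

Let $\psi$ be the trapezoid on $\mathbb R/\mathbb Z$ that equals 1 for $\|\theta\|\le\tau_0$ and 0 for $\|\theta\|\ge2\tau_0$. Expand $(1-\chi(\theta))\psi(\theta)=\sum_xa_x\chi(x\theta)$. This function has size $O(\tau_0)$, Lipschitz constant $O(1)$, and support of length $4\tau_0$. Parseval's identity gives $\sum|a_x|^2=O(\tau_0^3)$ and $\sum x^2|a_x|^2=O(\tau_0)$. Cauchy–Schwarz with weights $1+\tau_0^2x^2$ then gives $\sum|a_x|=O(\tau_0)$.

Condition on all columns except column $i$. Only row and column $i$ of $M$ remain random. Let $f$ be the conditional mass function of that row on $\mathbb Z^k$. Adding $E_{ij}$ shifts the row by $v=e_j$ if $j\neq i$, and by $v=2e_i$ if $j=i$. Write
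$$f-f(\cdot-v)=\sum_xa_xf(\cdot-xv)+f_1.$$
The first term has $L^1$ norm $O(\tau_0)$. The Fourier transform of $f_1$ at $\omega$ is $\hat f(\omega)(1-\chi(\omega\cdot v))(1-\psi(\omega\cdot v))$, which vanishes when $\|\omega\cdot v\|\le\tau_0$. Fourier inversion and (5) give
$$\mathbb E\sup|f_1|\le2\exp(-\varepsilon^2N\sigma^4\tau_0^2/2)\le2(NQ)^{-C_2^2k/2}.$$
The function $f-f(\cdot-v)$ is supported on at most $2(3NQ^2)^k$ points. Summing over these points bounds its expected $L^1$ norm by $O(\tau_0)$. This proves smoothness.

**Spread.** For a unimodular $v\in\mathbb Z_t^k$,
$$\Pr[Mv\equiv0]=t^{-k}\sum_{u\in\mathbb Z_t^k}\mathbb E\chi(u^\top Mv/t).$$
At most two vectors $u$ satisfy $uv^\top+vu^\top\equiv0$. To see this, change basis so that $v=e_1$. For every other $u$, some $u^\top E_{ij}v$ is nonzero modulo $t$.

In case (i), (5) bounds each such term by $\exp(-\varepsilon^2N/(8t^2))\le t^{-k}$. The probability is thus at most $3t^{-k}$.

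In case (ii), these terms would vanish if the $x_{ij}$ were uniform modulo $t$. Their actual joint density, relative to uniform, is at most $(1+t/R)^{k^2}<3$. The probability is thus at most $6t^{-k}$. Smoothness in (ii) is immediate. □

The next lemma explains why a *symmetric* system is determined by its solution.

**Lemma 7.5 (Rigidity).** *Let $M\in\mathbb Z^{s\times s}$ be as in Lemma 7.4(ii), and let $K\ge1$ be an integer. Except with probability $2(2K+1)^8/R$, every integer matrix $U$ with entries at most $K$ and $UM$ symmetric is scalar.*

*Proof.* We may assume that $s\ge2$ and $(2K+1)^8/R\le1/2$. Fix a non-scalar $U$, and let $s-r$ be the largest dimension of a complex eigenspace of $U$. Then $r\ge1$.

Decompose $\mathbb C^s$ into $s-r$ cyclic subspaces for $U^\top$, with generators $v_j$ and dimensions $n_1\ge n_2\ge\cdots$. A symmetric $E$ with $UE=EU^\top$ is determined by the numbers $v_i^\top E(U^\top)^av_j$ with $i\le j$ and $0\le a<n_j$. By Chebyshev's sum inequality, such matrices $E$ form a space of dimension at most
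$$\sum_jjn_j\le s(s-r+1)/2.$$
So symmetry of $UM$ imposes at least $rs/2$ independent linear conditions on the noise. Its probability is at most $R^{-rs/2}$.

We now count the matrices $U$ with a given $r$. If $r\ge s/2$, there are at most $(2K+1)^{2rs}$ of them. If $r<s/2$, the relevant eigenvalue $a$ has multiplicity above $s/2$. It therefore has no other algebraic conjugate, and is an integer with $|a|\le sK$. The rank-$r$ matrix $U-aI$ is determined by $r$ suitably chosen rows and $r$ columns. Since $s^3\le3^s$, the count is at most
$$(2sK+1)s^{2r}(2K+1)^{2rs}\le(2K+1)^{4rs}.$$
The union bound is $\sum_{r\ge1}((2K+1)^8/R)^{rs/2}\le2(2K+1)^8/R$. □

We say that a run of IR has *margin $\gamma$* if, in every iteration, every surviving absolute weight exceeds every removed one by more than $\gamma$. Changing all weights by at most $\gamma/2$ does not change such a run.

**Lemma 7.6 (Stability of RFE).** *Let $A$ be positive definite with entries at most $B$, and let $b$ be uniform in an axis-parallel real cube of side $R_1$. Then IR has margin $\gamma$ except with probability $2d^3B\gamma/R_1$.*

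*Proof.* Fix a feature $i$, and consider a line $b+xAe_i$, where $x\in\mathbb R$. For *every* $F\ni i$, the model along this line is $w_F+xe_i$.

Consider the variant of IR that is never allowed to remove $i$. Its sets $F_1,F_2,\dots$ do not depend on $x$. Neither does the largest absolute weight $\theta_t$ that it removes in iteration $t$. The true run agrees with this variant for as long as $i$ survives.

Hence $i$ can survive iteration $t$ and violate the margin there only if
$$\theta_t\le|(w_{F_t})_i+x|\le\theta_t+\gamma.$$
Over all iterations, these values of $x$ have measure at most $2d\gamma$. They occupy Euclidean length at most $2d\gamma\sqrt d\,B$ on the line. The projection of the cube onto any hyperplane has volume at most $\sqrt d\,R_1^{d-1}$. Fubini's theorem and a union bound over $i$ finish the proof. □

The last lemma extracts the records from their span.

**Lemma 7.7 (Decoding).** *Let $X$ be as in Theorem 5.3(b). Except with probability $\eta$, the following holds. If $X$ has rank $n$ and the rows of $Y$ are a basis of its row space, then Steps 3–6 of Figure 4 return the labeled records.*

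*Proof.* An invertible linear change of the variables $u$ lets us assume that $Y=X$. Let $\mathcal J$ be the space of polynomials of degree at most $r$ that vanish at $0,e_1,\dots,e_n$. Clearly $\mathcal I\subseteq\mathcal J$. We show that equality holds with probability at least $1-\eta$.

For a linear functional $\mathcal L$ on polynomials in $u$ of degree at most $r$, define $\Pi_{\mathcal L}(x)=\mathcal L(P(u\cdot x))$. The coefficients of $z,\dots,z^r$ in $P$ are nonzero Stirling numbers. So $\Pi_{\mathcal L}$ determines $\mathcal L$ on all nonconstant monomials.

Subtract multiples of the polynomials $P(x_i)$ from $\Pi_{\mathcal L}$ to eliminate the monomials $x_i^r$. The remainder agrees with $\Pi_{\mathcal L}$ on the grid $\{0,\dots,r-1\}^n$, and has degree below $r$ in each variable.

If the remainder is zero, then $\Pi_{\mathcal L}=\sum_i a_iP(x_i)$. In this case $\mathcal L$ is a combination of evaluations at $0,e_1,\dots,e_n$, so it annihilates $\mathcal J$.

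Otherwise, choose a monomial of maximal degree in the remainder. It involves at most $r$ variables. However the other variables are fixed, this monomial survives, so some grid assignment to these variables gives a nonzero value. A fresh column $X_j$ therefore has $\Pi_{\mathcal L}(X_j)\ne0$ with probability at least $\varepsilon^r$.

Reveal the columns one at a time. While their polynomials span a proper subspace of $\mathcal J$, choose $\mathcal L$ that annihilates this subspace but not $\mathcal J$. The next column enlarges the span with probability at least $\varepsilon^r$. Since $\dim\mathcal J\le(n+1)^r$, Markov's inequality gives $\Pr[\mathcal I\neq\mathcal J]\le (n+1)^r/(\varepsilon^rd)\le\eta$.

Now suppose that $\mathcal I=\mathcal J$. The points $0,e_1,\dots,e_n$ are affinely independent. So every polynomial of degree at most $r$ is congruent modulo $\mathcal I$ to a unique affine polynomial. Operator $j$ in Step 4 is multiplication by $u\cdot X_j$ on the functions on these points. Its eigenvalue is $X_{ij}$ on the indicator of $e_i$, and 0 on the indicator of the origin. The rows of $X$ are distinct and nonzero, so Step 5 returns them. Step 6 then returns the matching labels. □

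**Remark 7.8 (Rounding).** Suppose that the protocol releases only $S$ and $t$ bits per weight. In hybrid $\mathcal H_2$, given $G$ and $\xi$, the system on $\bar S$ is uniform over $R^{s(s+3)/2}$ values. So any attacker recovers $(A_S,b_S)$ exactly with probability at most $\delta+2^{st}\Gamma^{-s(s+3)/4}$. Exact recovery thus needs $\Omega(s\log\Gamma)$ bits per weight, while exact weights have $O(s\log(sB))$ bits. This does not by itself protect individuals against other attacks.

## 8 COMPLEXITY ANALYSIS

Invert uses gcd computations, one modular inversion, and one continued fraction expansion per entry. It runs in polynomial time. The exact weights have polynomial length by Hadamard's inequality, and bases of our lattices can be computed in polynomial time by Hermite normal form (see [9]).

**Theorem 5.1.** The lattice $\Lambda$ is contained in $A_S^{-1}\mathbb Z^s$, so its minimum distance is at least $1/(\kappa B)$. By a packing argument, Figure 2 lists at most $(1+2\mu\kappa^2)^s$ points. We abort if this bound is exceeded. This gives time $(\kappa/\eta)^{O(s)}\mathrm{poly}(\log B)$. The alternative algorithm makes one shortest vector computation in rank $s(s+1)/2$.

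**Theorem 5.2.** Settings (a) and (b) use one call to Invert. Setting (c) uses at most $\mu^4$ calls.

**Theorem 5.3.** Part (a) uses one call to Invert. Part (b) adds linear algebra in dimension at most $(n+1)^r$. The joint eigenspaces are found by successively splitting at most $n+1$ subspaces according to the known eigenvalues $0,\dots,r-1$.

## 9 CONCLUSIONS

For noisy, well-conditioned data satisfying (1), the output of SIR is equivalent to the selected features together with their linear system, up to scale. The example that motivates hiding $\det(A)$ in [1] rescales the dataset, and our result shows that scale is typically the only ambiguity. With sufficiently many features over a fixed alphabet, an exact minimum-norm model is an efficiently decodable copy of its training set.

Protocols should therefore avoid releasing exact fractions. Rounding, or noise calibrated for differential privacy [12], must be applied before any party sees the model. In SIR, rounding after rational reconstruction would come too late for the party that performs the reconstruction.

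Two questions remain open. We do not know whether a single ridge model, with ordinary regularization and no further release, can be inverted in time polynomial in $s$. We also do not know the smallest number of features that permits full reconstruction.
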